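\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\one}{\mathbf{1}}

\title{Convexifying Sparse Interpolation at Nearly Optimal Size: A Smaller Exact Program and the Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kumar and Haupt showed that minimum norm interpolation of $N$ points in $\R^d$ by an infinitely wide leaky ReLU network is a finite convex program. Their program has $2N|\J|$ inequalities, where $|\J|\le 2(eN/d)^d$ counts the sign patterns of the data. We give an exact program with $O(d|\J|)$ inequalities and $O(d^2|\J|)$ nonzero coefficients. For fixed $d$ this lowers the size from order $N^{d+1}$ to order $N^d$. We then prove, unconditionally, that the new exponent is optimal: on an open set of inputs, every semidefinite formulation that is accurate within a factor $\kappa$ has size at least $|\J|/(\kappa\log N)^{O(d)}$. The worst-case optimal size is therefore $N^d$ up to logarithmic factors for fixed $d$, and $(N/d)^{(1+o(1))d}$ for all $d\le N^{1-\Omega(1)}$. A further formulation, of size $O_d(N^d/\kappa^{2d-2})$, shows that in fixed dimension $d\ge2$ the exponent drops precisely when $\kappa$ grows like a power of $N$.
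\end{abstract}

\section{Introduction}
When a neural network has far more neurons than training points, the norm of its parameters is a natural measure of its complexity. For one hidden layer and unlimited width, the network of least norm that fits the data solves a convex problem over measures \cite{bengio,bach}. Kumar and Haupt \cite{kh} identified its value with an atomic norm \cite{crpw} and turned it into a finite convex program, with one block of variables for each pattern of active and inactive data points.

That program is large. There are about $N^d$ patterns, and each contributes $2N$ inequalities. This paper determines how far its size can be reduced.

We first remove the extra factor $N$, for every data set and with no loss of accuracy (Theorem~\ref{thm:exact}). We then give smaller programs for larger approximation ratios $\kappa$ (Theorem~\ref{thm:approx}). Most of the paper is devoted to showing that little more is possible (Theorem~\ref{thm:lower}). If $r^*(N,d,\kappa)$ is the worst-case size of the smallest semidefinite formulation with ratio $\kappa$, then for $N\ge\max\{d,3\}$ and an absolute constant $C$,
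\begin{equation}\label{eq:summary}
\left(\frac{N}{Cd(\kappa\log N)^{36}}\right)^{d}\le r^*(N,d,\kappa)\le(12d+16)\left(\frac{eN}{d}\right)^{d}.
\end{equation}
For planar inputs, for example, the program of \cite{kh} has cubic size, ours has quadratic size, and size $N^{1.99}$ cannot guarantee any constant ratio. Both of our programs also apply to binary classification.

\subsection{Problem Statement}
The data are distinct inputs $\bx_1,\dots,\bx_N\in\R^d$ and labels $\by\in\R^N$. The activation is $\sigma(z)=\alpha z+(1-\alpha)z_+$, where $\alpha\neq1$ and $z_+=\max\{z,0\}$. Write $\tx_i=(\bx_i,1)$. For a neuron $\bt=(\bw,b)\in\R^{d+1}$, let $\ba(\bt)\in\R^N$ have entries $\sigma(\tx_i^T\bt)$.

We treat both parameter constraints of \cite{kh} together. Let $\nu(\bt)$ be either $\|\bw\|_2$ or $\|\bt\|_2$, and let $\mathcal W=\{\bt:\nu(\bt)\le1\}$. The interpolation problem, over signed measures $\mu$ on $\mathcal W$, is
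\begin{equation}\label{eq:problem}
\gamma(\by)=\inf\Big\{\|\mu\|_{TV}:\ \by=\int_{\mathcal W}\ba(\bt)\,d\mu(\bt)\Big\}.
\end{equation}
Finite networks give the same value:
\begin{equation}\label{eq:finite}
\gamma(\by)=\inf\Big\{\sum_l\nu(\bt_l):\ \by=\sum_l\pm\ba(\bt_l)\Big\}.
\end{equation}
Indeed, if $\mu\ne0$ is feasible, then $\by/\|\mu\|_{TV}$ is the mean of a random vector in $\pm\ba(\mathcal W)$, so it lies in the convex hull of that set. Conversely, $\ba$ is positively homogeneous, so $\ba(\bt)$ is produced by a mass $c$ at $\bt/c$ for any $c>\nu(\bt)$.

A \emph{formulation of size $r\ge1$ and ratio $\kappa\ge1$} is a program
\begin{equation}\label{eq:model}
\operatorname{val}(\by)=\inf_{\bz}\{c(\by,\bz):\ (\by,\bz)\in\mathcal L,\ L(\by,\bz)\succeq0\}
\end{equation}
such that $\gamma(\by)\le\operatorname{val}(\by)\le\kappa\gamma(\by)$ for all $\by\in\R^N$. Here $\mathcal L$ is an affine subspace, $c$ is an affine function, and $L$ is an affine map into symmetric $r\times r$ matrices. All three may depend arbitrarily on the inputs. Variables and equations are not counted.

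A linear inequality adds $1$ to the size, and a constraint $\|\mathbf u\|_2\le t$ with $\mathbf u\in\R^k$ adds at most $k+1$. So the definition covers linear and second-order cone programs, including those of \cite{kh}. After rescaling $c$, it also covers relaxations with values in $[\gamma/\kappa,\gamma]$. Logarithms are natural unless a base is shown.

\section{Related works}
The closest results are the exact programs of Kumar and Haupt \cite{kh} and of Pilanci and Ergen \cite{pe}. Both impose $N$ inequalities on each of two vectors per sign pattern. Mishkin, Sahiner and Pilanci \cite{msp} drop these inequalities, which in general changes the regularized optimum. Kim and Pilanci \cite{kp} analyze random subsets of the patterns for Gaussian data. Prakhya, Birdal and Yurtsever \cite{pby} give an exact program over the completely positive cone, which is not of the form \eqref{eq:model}.

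On the negative side, Wang and Pilanci \cite{wp} prove that regularized training is NP-hard to approximate within $\sqrt{84/83}$. Froese, Grillo, Hertrich and Stargalla \cite{fghs} show, under the Exponential Time Hypothesis, that related verification problems require an exponent linear in $d$. Their reduction, like our construction, uses hat functions built from ReLUs. These results do not determine the constant in the exponent, and they give no bound in a specified dimension.

Our lower bound uses the link between formulations and matrix factorizations \cite{yan,gpt}, and the splitting of a factor into parts of low and high degree from Lee, Raghavendra and Steurer \cite{lrs}. Lemma~\ref{lem:kl} is due to Kothari and Lin \cite{kl}. Slack functions of degree one that are negative at a single test point also appear in Pelleriti and Pokutta \cite{pp}. The general theorems of \cite{lrs,kl,pp} bound the \emph{square} of the size, which would halve our exponent. What we add is a bound on the size itself for families of nearly disjoint sets (Proposition~\ref{prop:rank}), and data for which such a family is almost as large as $\J$.

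\section{Main Results}
\subsection{Exact Reformulation Along a Spanning Tree}
Let $\J\subseteq\{\pm1\}^N$ be the set of sign vectors of $(\tx_i^T\bt)_{i\le N}$, over those $\bt$ for which no entry vanishes. By Cover's theorem \cite{cover}, $|\J|\le2\sum_{j=0}^d\binom{N-1}{j}$, with equality for inputs in general position. For $\bs\in\J$ put
\[
\mathcal C_\bs=\{\bt:\ s_i\tx_i^T\bt\ge0\text{ for all }i\}.
\]
These cones cover $\R^{d+1}$. On $\mathcal C_\bs$ the map $\ba$ is linear, with $a_i(\bt)=h_i(\bs)\tx_i^T\bt$, where $h_i(\bs)=1$ if $s_i=1$ and $h_i(\bs)=\alpha$ otherwise.

Join two patterns by an edge if they differ in exactly one coordinate. Let $F(\bs)$ be the set of coordinates in which $\bs$ differs from one of its neighbors. We need three standard facts about this graph.

\begin{lem}\label{lem:graph}
The graph on $\J$ is connected, $\sum_\bs|F(\bs)|\le2(d+1)|\J|$, and $\mathcal C_\bs$ is defined by its inequalities with $i\in F(\bs)$ alone.
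\end{lem}
\begin{IEEEproof}
The hyperplanes $\mathcal H_i=\tx_i^\perp$ are distinct. Given $\bs$ and $\bt$, choose $\bt_0$ in the interior of $\mathcal C_\bs$ and outside the proper subspaces $\R\bt+(\mathcal H_i\cap\mathcal H_j)$, $i\ne j$. The segment $[\bt_0,\bt)$ then crosses the hyperplanes one at a time. Taking $\bt$ interior to another cone proves connectivity. If $\bt\notin\mathcal C_\bs$, the first hyperplane crossed has an index $i\in F(\bs)$ with $s_i\tx_i^T\bt<0$. This proves the last claim.

A subset of the Boolean cube with VC dimension at most $k$ spans at most $k$ edges per vertex \cite{hlw}. Halfspaces in $\R^d$ have VC dimension $d+1$, which gives the count.
\end{IEEEproof}

Lemma~\ref{lem:graph} disposes of most inequalities, but the interpolation equations of \cite{kh} would still have on the order of $dN|\J|$ coefficients. We compress them by summing along a tree. Fix a spanning tree rooted at the all-ones pattern $\one$. For $\bs\ne\one$, let $i(\bs)$ be the coordinate in which $\bs$ differs from its parent.

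\begin{theorem}\label{thm:exact}
For all inputs and labels, $\gamma(\by)$ is the value of the following program in the variables $\bt_\bs^+,\bt_\bs^-,\bm\phi_\bs\in\R^{d+1}$:
\begin{align}
\inf\ &\sum_{\bs\in\J}\big(\nu(\bt_\bs^+)+\nu(\bt_\bs^-)\big)\label{eq:exact}\\
\text{s.t. }&s_i\tx_i^T\bt_\bs^+\ge0,\quad s_i\tx_i^T\bt_\bs^-\ge0&&(\bs\in\J,\ i\in F(\bs)),\nonumber\\
&\bm\phi_\bs=\bt_\bs^+-\bt_\bs^-+\sum_{\bs'\text{ child of }\bs}\bm\phi_{\bs'}&&(\bs\in\J),\nonumber\\
&y_i=\tx_i^T\Big(\bm\phi_\one+(1-\alpha)\sum_{\bs\ne\one:\ i(\bs)=i}s_i\bm\phi_\bs\Big)&&(1\le i\le N).\nonumber
\end{align}
Every feasible point gives an interpolating network $\by=\sum_\bs(\ba(\bt_\bs^+)-\ba(\bt_\bs^-))$. The program has at most $4(d+1)|\J|$ linear inequalities, $O(d^2|\J|)$ nonzero coefficients, and size at most $(6d+8)|\J|$.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:graph}, the inequalities say that $\bt_\bs^\pm\in\mathcal C_\bs$. The first group of equations makes $\bm\phi_\bs$ the sum of $\bt_{\bs'}^+-\bt_{\bs'}^-$ over the subtree rooted at $\bs$. Passing from the parent of $\bs$ to $\bs$ changes $h_i$ only for $i=i(\bs)$, and then by $(1-\alpha)s_i$. Telescoping along paths from the root shows that the last group of equations is equivalent to
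\[
y_i=\sum_\bs h_i(\bs)\tx_i^T(\bt_\bs^+-\bt_\bs^-)=\sum_\bs\big(a_i(\bt_\bs^+)-a_i(\bt_\bs^-)\big).
\]
So a feasible point is a representation in \eqref{eq:finite} with the same cost. Conversely, take any representation in \eqref{eq:finite}, assign each neuron to a cone containing it, and add up the neurons with the same cone and the same output sign. This gives a feasible point, and it does not increase the cost because $\nu$ is subadditive.

Lemma~\ref{lem:graph} bounds the number of inequalities, and each has at most $d+1$ coefficients. Every $\bm\phi_\bs$ with $\bs\neq\one$ occurs in two vector equations and one scalar equation. Also $N\le|\J|$, since a path from $\one$ to $-\one$ has at least $N$ edges. Hence the equations have $O(d|\J|)$ coefficients. Finally, each of the $2|\J|$ norms adds at most $d+2$ to the size.
\end{IEEEproof}

For $1000$ planar inputs in general position, the program of \cite{kh} has about $2\cdot10^9$ inequalities, while \eqref{eq:exact} has fewer than $1.2\cdot10^7$.

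\subsection{Formulation Under a Relaxed Ratio}
When some loss is allowed, many neighboring patterns can share one block of variables. We use two classical results.

The \emph{cutting lemma} \cite{cf} states that, for at most $N$ hyperplanes in $\R^d$ and $1\le k\le N$, the space is a union of $O_d((N/k)^d)$ closed, full-dimensional, possibly unbounded simplices, each with interior meeting at most $k$ of the hyperplanes. \emph{John's theorem} \cite{john}, applied modulo the kernel, states that any seminorm $\|\cdot\|$ on a space of dimension at most $n$ admits a linear map $G$ into $\R^n$ with $\|\bz\|\le\|G\bz\|_2\le\sqrt n\|\bz\|$.

\begin{theorem}\label{thm:approx}
For all inputs and $1\le\kappa\le\sqrt N$, there is a second-order cone formulation of ratio $\kappa$ and size $O_d(N^d/\kappa^{2d-2})$.
\end{theorem}
\begin{IEEEproof}
If $\kappa^2<2d+4$, use Theorem~\ref{thm:exact}. Otherwise put $k=\lfloor\kappa^2\rfloor-d-1\ge\kappa^2/2$, and apply the cutting lemma to the hyperplanes $\{\bw:\bx_i^T\bw+1=0\}$ with $\bx_i\ne0$. For each simplex $\Sigma$, take the closed cone generated by $\Sigma\times\{1\}$, and its negative. These $O_d((N/k)^d)$ closed cones cover $\{b\ne0\}$, hence all of $\R^{d+1}$.

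On each such cone $\mathcal K$, all but $k$ coordinates of $\ba$ are linear. So $Y_{\mathcal K}=\operatorname{span}\ba(\mathcal K)$ has dimension at most $k+d+1\le\kappa^2$. Restricting \eqref{eq:finite} to neurons in $\mathcal K$ defines a seminorm $\gamma_{\mathcal K}$ on $Y_{\mathcal K}$. Grouping neurons by cone gives
\[
\gamma(\by)=\inf\Big\{\sum_{\mathcal K}\gamma_{\mathcal K}(\bz_{\mathcal K}):\ \by=\sum_{\mathcal K}\bz_{\mathcal K},\ \bz_{\mathcal K}\in Y_{\mathcal K}\Big\}.
\]
Replace each $\gamma_{\mathcal K}$ by the Euclidean seminorm from John's theorem. The result has ratio $\kappa$, and each cone adds at most $\kappa^2+1$ to its size.
\end{IEEEproof}

\subsection{Factorizations for Nearly Disjoint Sets}
We now prepare the lower bound. The first lemma is the usual passage from a program to a matrix factorization \cite{yan,gpt}.

\begin{lem}\label{lem:factor}
Let $\mathcal F=\{\zeta\in\mathcal L:L(\zeta)\succeq0\}$ be nonempty, and let $\varphi$ be affine and nonnegative on $\mathcal F$. There is an $(r+1)\times(r+1)$ matrix $Q\succeq0$ such that $\varphi(\zeta)=\tr\big((L(\zeta)\oplus1)Q\big)$ on $\mathcal F$.
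\end{lem}
\begin{IEEEproof}
Take $\zeta_0$ in the relative interior of $\mathcal F$. Each $\zeta\in\mathcal F$ satisfies $L(\zeta_0)\succeq tL(\zeta)\succeq0$ for some $t>0$. So $L(\zeta)$ vanishes on $\ker L(\zeta_0)$, and this extends to the affine hull of $\mathcal F$. On that hull, compress $L$ to the range of $L(\zeta_0)$. This describes $\mathcal F$ by a strictly feasible matrix inequality. Semidefinite duality gives $Q_0\succeq0$ with $\varphi(\zeta)-\inf_{\mathcal F}\varphi=\tr(L(\zeta)Q_0)$. Take $Q=Q_0\oplus\inf_{\mathcal F}\varphi$.
\end{IEEEproof}

Let $I$ be a finite set and let $\epsilon$ be uniform on $\{\pm1\}^I$. A matrix-valued function of $\epsilon$ has a multilinear expansion $V(\epsilon)=\sum_{A\subseteq I}\hat V(A)\prod_{i\in A}\epsilon_i$. We write $\partial_\Gamma$ for differentiation in all the variables of $\Gamma\subseteq I$, and $\|V\|_\infty$ for the largest operator norm of a value of $V$.

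The noise operator $T_t$ multiplies $\hat V(A)$ by $e^{-t|A|}$. Equivalently, $T_tV(\epsilon)=\E_\eta V(\epsilon\odot\eta)$, where $\odot$ is the entrywise product and the signs $\eta_i$ are independent with mean $e^{-t}$. Put $T=T_{\log2}$.

The next result is a case of \cite[Lemma 3.3]{kl}. For completeness we include a condensed form of Kothari and Lin's proof.

\begin{lem}\label{lem:kl}
There is an absolute constant $C_1\ge1$ with the following property. If $Q(\epsilon)\succeq0$ are $r\times r$ matrices and $q\ge2$ is an integer, then $TQ=VV^T$ for a rectangular matrix function $V$ with
\[
\sum_A|A|^q\|\hat V(A)\|_F^2\le r\|Q\|_\infty(C_1q\log^2q)^q.
\]
\end{lem}
\begin{IEEEproof}
Let $\Phi(Q)$ be the infimum of the left side over all $V$ with $VV^T=Q$. It is homogeneous, and concatenating factors shows that it is subadditive. It is unchanged by the substitution $\epsilon\mapsto\epsilon\odot\eta$, so $\Phi(T_tQ)\le\Phi(Q)$. Since $\Phi(Q)\le|I|^qr\|Q\|_\infty$, the number
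\[
\Theta=\sup\{t^q\Phi(T_tQ):\ 0<t\le1,\ Q\succeq0,\ \|Q\|_\infty\le1\}
\]
is finite. It suffices to prove that $\Theta\le r\,O(q\log^2q)^q$.

Fix such $t$ and $Q$, and let $W=Q^{1/2}$. For any symmetric matrix function $G$, expand $G(\epsilon\odot\eta)$ around $e^{-u}\epsilon$, where the $\eta_i$ have mean $e^{-u}$. Independence of the coordinates gives
\[
T_u(G^2)=\sum_\Gamma(1-e^{-2u})^{|\Gamma|}(T_u\partial_\Gamma G)^2.
\]
Put $W_{u,\Gamma}=(1-e^{-2u})^{|\Gamma|/2}T_u\partial_\Gamma W$. Apply the identity to $W$ and to $W_{u,\Gamma'}$, using $\partial_\Gamma T_u=e^{-u|\Gamma|}T_u\partial_\Gamma$. With $\pi=1/(1+e^{-2u})\ge1/2$, we obtain
\begin{equation}\label{eq:split}
T_uQ=\sum_\Gamma W_{u,\Gamma}^2,\qquad
T_u(W_{u,\Gamma'}^2)=\sum_{\Gamma\supseteq\Gamma'}\pi^{|\Gamma'|}(1-\pi)^{|\Gamma\setminus\Gamma'|}W_{2u,\Gamma}^2.
\end{equation}

Let $n=\lceil\log_2q\rceil$. For $0\le i\le n$, set $t_i=2^{i-n-1}t$ and $K_i=8\cdot2^ii^2$. We construct functions $Q_i$ that are combinations of the $W_{t_i,\Gamma}^2$ with $|\Gamma|\le K_i$ and coefficients in $[0,1]$, together with remainders $Z_i\succeq0$.

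Start with $Q_0=W_{t_0,\emptyset}^2$ and $Z_0=T_{t_0}Q-Q_0$. Then $0\preceq Z_0\preceq T_{t_0}((W-\frac12\mathrm{Id})^2)$, so $\|Z_0\|_\infty\le1/4$. Given $Q_{i-1}$, equation \eqref{eq:split} yields
\[
T_{t_{i-1}}Q_{i-1}=\sum_\Gamma c_\Gamma W_{t_i,\Gamma}^2,\qquad 0\le c_\Gamma\le\Pr[\mathrm{Bin}(|\Gamma|,\tfrac12)\le K_{i-1}].
\]
Let $Q_i$ collect the terms with $|\Gamma|\le K_i$, and let $Z_i$ collect the others. In the latter case $K_{i-1}\le(\frac12-\frac1{2i})|\Gamma|$, so Hoeffding's inequality gives $c_\Gamma\le e^{-|\Gamma|/(2i^2)}\le e^{-4\cdot2^i}$. By the first identity in \eqref{eq:split}, $\|Z_i\|_\infty\le e^{-4\cdot2^i}$.

Telescoping gives $T_tQ=T_{t/2}Q_n+\sum_{i=0}^nT_{t-t_i}Z_i$. Since $t_i/t\le1/2$, we have $(1-t_i/t)^{-q}\le4^{qt_i/t}\le2^{2^i}$. Therefore
\begin{equation}\label{eq:rec}
t^q\Phi(T_tQ)\le t^q\Phi(Q_n)+\Theta\Big(\frac12+\sum_{i\ge1}(2e^{-4})^{2^i}\Big)\le t^q\Phi(Q_n)+\frac34\Theta.
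\end{equation}
Using the $W_{t/2,\Gamma}$ as factors of $Q_n$, we find
\[
\Phi(Q_n)\le\sum_A|A|^q\Pr[\mathrm{Bin}(|A|,1-e^{-t})\le K_n]\,\|\hat W(A)\|_F^2.
\]
Here $1-e^{-t}\ge t/2$. If $|A|\ge4K_n/t$, Chernoff's bound makes the probability at most $e^{-t|A|/16}$, and $|A|^qe^{-t|A|/16}\le(16q/t)^q\le(4K_n/t)^q$. So every coefficient in the sum is at most $(4K_n/t)^q$. Also $\sum_A\|\hat W(A)\|_F^2=\E\tr Q\le r$. Now \eqref{eq:rec} gives $\Theta\le4r(4K_n)^q$, and $K_n=O(q\log^2q)$.
\end{IEEEproof}

The following proposition shows that the size of a factorization grows almost linearly with the number $R$ of nearly disjoint sets it must serve.

\begin{proposition}\label{prop:rank}
Let $k\ge1$ and $\ell\ge2k$ be integers. Let $S_1,\dots,S_R\subseteq I$ have at most $\ell$ elements each, and suppose that any two share fewer than $k$ elements. Let
\[
f_p(\epsilon)=\beta_p-\sum_{i\in S_p}\lambda_{p,i}\epsilon_i,\qquad 0\le\beta_p\le\tfrac18,\quad\lambda_{p,i}\ge0,\quad\tfrac12\le\sum_i\lambda_{p,i}\le1.
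\]
Let $0<\delta\le\frac1{50}\big(\frac{2k}{e\ell}\big)^{2k}$. Suppose that $r\times r$ matrices $P_p,Q(\epsilon)\succeq0$ satisfy $\E|\tr(P_pQ)-f_p|\le\delta$ for all $p$. Then, for every integer $q\ge\max\{k,\log_2(R/\delta)\}$,
\begin{equation}\label{eq:rank}
r\ge R\,\delta^2\left(\frac{k}{2eC_1q\log^2q}\right)^k.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Suppose that \eqref{eq:rank} fails. In particular $r\le R$.

We first normalize the factors. Let $M=(\E Q)^{1/2}$, with pseudoinverse $M^\dagger$. Replace $P_p$ by $MP_pM$ and $Q$ by $M^\dagger QM^\dagger$. The range of each original $Q(\epsilon)$ lies in that of $M$, so $\tr(P_pQ)$ is unchanged. Now
\[
\E\tr Q\le r,\qquad\tr P_p=\E\tr(P_pQ)\le\beta_p+\delta\le1.
\]
Next, set $Q(\epsilon)$ to zero wherever $\tr Q(\epsilon)>r/\delta$. This event has probability at most $\delta$, and $|f_p|\le9/8$. Afterwards,
\[
\E|\tr(P_pQ)-f_p|\le3\delta,\qquad\|Q\|_\infty\le r/\delta\le2^q.
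\]

Write $TQ=VV^T$ as in Lemma~\ref{lem:kl}, and put $\Lambda=2C_1q\log^2q$. The weights $\|\hat V(A)\|_F^2$ have total $\E\tr Q\le r$, and $\sum_A|A|^q\|\hat V(A)\|_F^2\le r\Lambda^q$. H\"older's inequality gives $\sum_A|A|^k\|\hat V(A)\|_F^2\le r\Lambda^k$.

Let $V_p$ consist of the terms of $V$ with $|A\cap S_p|\ge k$. A set of $k$ elements lies in at most one $S_p$, so each $A$ contributes to at most $\binom{|A|}k\le(e|A|/k)^k$ of the functions $V_p$. Thus
\[
\sum_p\E\|V_p\|_F^2\le r(e\Lambda/k)^k<R\delta^2.
\]
Fix $p$ with $\E\|V_p\|_F^2<\delta^2$. Put $U=P_p^{1/2}V$ and $U'=P_p^{1/2}(V-V_p)$. The function $\|U\|_F^2=T(\tr(P_pQ))$ has mean at most $1$, and it is within $3\delta$ of $Tf_p$ in $L^1$. Since $\tr P_p\le1$, we also have $\E\|U-U'\|_F^2\le\delta^2$. By Cauchy--Schwarz,
\[
\E\big|\|U'\|_F^2-Tf_p\big|\le3\delta+2\delta+\delta^2\le6\delta.
\]

Let $\psi$ be the average of $\|U'\|_F^2$ over the variables outside $S_p$. It is nonnegative, has degree at most $2k-2$, and satisfies $\E|\psi-Tf_p|\le6\delta$. So $\psi-Tf_p$ has at most $\sum_{j\le2k}\binom\ell j\le(\frac{e\ell}{2k})^{2k}$ nonzero coefficients, each of magnitude at most $6\delta$. Its value at the all-ones point is therefore at most $6/50<1/8$. But $\psi(\one)\ge0$, while
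\[
Tf_p(\one)=\beta_p-\frac12\sum_i\lambda_{p,i}\le-\frac18.
\]
This is a contradiction.
\end{IEEEproof}

\subsection{A Lower Bound with the Matching Exponent}
Our inputs will lie on $m$ parallel lines. The hyperplane of a neuron crosses each line, and the data points next to the crossings will form a set $S_p$. The next lemma supplies many hyperplanes, any two of which have nearby crossings on only a few lines.

\begin{lem}\label{lem:design}
Let $D\ge2$ and $H\ge80D$ be integers, and let $m=dD$. There are vectors $\bv_1,\dots,\bv_m$ spanning $\R^d$, with nonzero last coordinates $v_{j,d}$, and a set $\mathcal P\subset\R^d$ of at least $\frac12(\frac H{80D})^d$ points of norm at most $H$, such that:
\begin{itemize}
\item[(a)] each $\bp\in\mathcal P$ has $|\bv_j^T\bp|\le H$ for at least $m/2$ indices $j$;
\item[(b)] distinct $\bp,\bp'\in\mathcal P$ have $|\bv_j^T(\bp-\bp')|\le2$ for fewer than $2d$ indices $j$.
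\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $\mathcal P_0$ be a maximal $20D$-separated subset of the ball of radius $H/4$ about the origin. Comparing volumes shows that $|\mathcal P_0|\ge(\frac H{80D})^d$. It also shows that a ball of radius $20D\rho$, with $\rho\ge1$, contains at most $(3\rho)^d$ points of $\mathcal P_0$.

Take the $\bv_j$ independent and standard Gaussian, and fix $\bp\in\mathcal P_0$. By Chebyshev's inequality, $\Pr[|\bv_j^T\bp|>H]\le1/16$. By Markov's inequality, (a) fails for $\bp$ with probability at most $1/8$.

For $\bz\neq0$ we have $\Pr[|\bv_j^T\bz|\le2]\le2/\|\bz\|_2$. Hence a pair at distance at least $20D\cdot2^i$ violates (b) with probability at most
\[
\binom m{2d}\Big(\frac{2}{20D\cdot2^i}\Big)^{2d}\le\Big(\frac e{20\cdot2^i}\Big)^{2d}\le(50\cdot4^i)^{-d}.
\]
Summing over dyadic shells around $\bp$, the probability that $\bp$ belongs to a violating pair is at most $\sum_{i\ge0}(6\cdot2^i)^d(50\cdot4^i)^{-d}<1/4$.

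Delete every point that violates (a) or belongs to a violating pair. In expectation more than half of $\mathcal P_0$ remains. The conditions on the span and the last coordinates hold almost surely.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $N\ge3$, $d\ge1$, $\kappa\ge1$, $\alpha\ne1$, and both choices of $\nu$. On a nonempty open set of inputs $(\bx_1,\dots,\bx_N)$, every formulation of ratio $\kappa$ has size
\[
r\ge\left(\frac N{Cd(\kappa\log N)^{36}}\right)^d.
\]
\end{theorem}
\begin{IEEEproof}
We may assume that $N\ge Cd(\kappa\log N)^{36}$ with $C$ large, since otherwise the bound is less than $1$. Set
\[
D=\lceil2^{15}\kappa^2\log N\rceil,\quad m=dD,\quad H=\Big\lfloor\frac N{4m}\Big\rfloor,\quad B=\frac m{16\kappa},\quad\delta=\frac{D^{-8d}}{50}.
\]
Then $H\ge N/(8m)\ge80D$, $m(2H+3)\le N$, and $\delta\ge N^{-9d}$. Take $\bv_j$ and $\mathcal P$ from Lemma~\ref{lem:design}. After discarding points if necessary, $R=|\mathcal P|$ satisfies
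\begin{equation}\label{eq:R}
\frac12\Big(\frac N{640dD^2}\Big)^d\le R\le N^d.
\end{equation}

\emph{The inputs.} For $1\le j\le m$ and integers $|t|\le H+1$, define $\bx_{j,t}$ by
\[
(\bx_{j,t},1)=(t/H,\bv_j)/v_{j,d}.
\]
Add arbitrary points to reach $N$ inputs. Any coincidences will be removed by a perturbation below. Let $I=\{1,\dots,m\}\times\{-H,\dots,H\}$. For $\epsilon\in\{\pm1\}^I$, define a linear functional on label vectors by
\[
u_\epsilon(\by)=\sum_{(j,t)\in I}\epsilon_{j,t}\frac{H|v_{j,d}|}{1-\alpha}\,(y_{j,t-1}-2y_{j,t}+y_{j,t+1}).
\]
Write a neuron as $\bt=(\omega,-\bm\xi/H)$, where $\omega=w_1$ and $\bm\xi\in\R^d$. Its preactivation at $\bx_{j,t}$ is $(\omega t-\bv_j^T\bm\xi)/(Hv_{j,d})$. The identity
\[
\sigma(z-h)-2\sigma(z)+\sigma(z+h)=(1-\alpha)(|h|-|z|)_+
\]
shows that $u_\epsilon(\ba(\bt))=0$ if $\omega=0$, and otherwise
\begin{equation}\label{eq:hat}
u_\epsilon(\ba(\bt))=|\omega|\,g_\epsilon(\bm\xi/\omega),\qquad g_\epsilon(\bm\xi)=\sum_{(j,t)\in I}\epsilon_{j,t}\,(1-|t-\bv_j^T\bm\xi|)_+.
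\end{equation}
For fixed $j$ and $\bm\xi$, at most two of the coefficients $(1-|t-\bv_j^T\bm\xi|)_+$ are nonzero. Their sum is at most $1$, with equality if $|\bv_j^T\bm\xi|\le H$.

\emph{Most functionals are small on all neurons.} The function $g_\epsilon$ is bounded. It is affine on each cell cut out by the at most $N$ hyperplanes $\bv_j^T\bm\xi=t$, $|t|\le H+1$. Since the $\bv_j$ span $\R^d$, no cell contains a line. So $|g_\epsilon|$ attains its maximum at one of the at most $N^d$ vertices of this arrangement. At any point, the squares of the coefficients in \eqref{eq:hat} sum to at most $m$. Call $\epsilon$ \emph{good} if $\sup|g_\epsilon|\le B/2$. Hoeffding's inequality gives
\begin{equation}\label{eq:bad}
\Pr[\epsilon\text{ is not good}]\le2N^de^{-B^2/(8m)}\le2N^{-15d}\le\delta/4.
\end{equation}

\emph{Perturbation.} Moving each input by at most $\eta$ changes each $a_i(\bt)$ by at most $\max\{1,|\alpha|\}\eta\|\bw\|_2$. Keep the functionals $u_\epsilon$ fixed. For small $\eta>0$, the formulas for $u_\epsilon(\ba(\bt))$ then hold up to an error $\delta\|\bw\|_2/2$, for all $\epsilon$ and $\bt$. From now on, fix any distinct inputs in this neighborhood.

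For good $\epsilon$ and $\bt\in\mathcal W$, we have $|u_\epsilon(\ba(\bt))|\le B/2+\delta/2\le B$. Hence
\begin{equation}\label{eq:valid}
u_\epsilon(\by)\le B\gamma(\by)\quad\text{for all }\by\text{ and all good }\epsilon.
\end{equation}
For $\bp\in\mathcal P$, let $\by_\bp=\ba((1,-\bp/H))$. Since $\|\bp\|_2\le H$, we have $\gamma(\by_\bp)\le\sqrt2$ and $|u_\epsilon(\by_\bp)-g_\epsilon(\bp)|\le\delta$.

\emph{The factorization.} Consider a formulation \eqref{eq:model} of size $r$ and ratio $\kappa$. Choose feasible points $\zeta_\bp=(\by_\bp,\bz_\bp)$ with $0\le c(\zeta_\bp)\le2\kappa$, and put $P_\bp=L(\zeta_\bp)\oplus1$. Every feasible $(\by,\bz)$ has $c(\by,\bz)\ge\gamma(\by)$. So for good $\epsilon$, \eqref{eq:valid} shows that the affine function
\[
(Bc(\by,\bz)-u_\epsilon(\by))/m
\]
is nonnegative on the feasible set. Let $Q(\epsilon)$ represent it as in Lemma~\ref{lem:factor}. For the remaining $\epsilon$, let $Q(\epsilon)=0$. Define
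\[
f_\bp(\epsilon)=\beta_\bp-g_\epsilon(\bp)/m,\qquad\beta_\bp=Bc(\zeta_\bp)/m\in[0,\tfrac18].
\]
For good $\epsilon$, the number $\tr(P_\bp Q(\epsilon))$ is within $\delta/m\le\delta/2$ of $f_\bp(\epsilon)$. With \eqref{eq:bad} and $|f_\bp|\le9/8$, this gives $\E|\tr(P_\bp Q)-f_\bp|\le\delta$.

The variables occurring in $f_\bp$ form the set $S_\bp=\{(j,t)\in I:|t-\bv_j^T\bp|<1\}$, which has at most $2m$ elements. By Lemma~\ref{lem:design}(a), their weights $(1-|t-\bv_j^T\bp|)/m$ have sum in $[\frac12,1]$. By Lemma~\ref{lem:design}(b), two such sets share fewer than $4d$ elements.

Proposition~\ref{prop:rank} therefore applies to these $(r+1)\times(r+1)$ matrices, with $k=4d$, $\ell=2m$ and $q=\lceil10d\log_2N\rceil\le16d\log N\le N$. Using \eqref{eq:R},
\[
r+1\ge\frac1{5000}\left(\frac N{640\,d\,D^{18}\,(8eC_1\log^3N)^4}\right)^d.
\]
The theorem follows because $D=O(\kappa^2\log N)$ and $r\ge(r+1)/2$.
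\end{IEEEproof}

The open set in Theorem~\ref{thm:lower} contains inputs in general position. Combining the three theorems gives the following description of the worst case.

\begin{corollary}
The bounds \eqref{eq:summary} hold. Moreover, as $N\to\infty$:
\begin{itemize}
\item[(i)] for fixed $d$ and $\kappa$, $r^*$ lies between $\Omega(N^d/\log^{36d}N)$ and $O(N^d)$;
\item[(ii)] if $N/d\to\infty$ and $\kappa\log N=(N/d)^{o(1)}$, then $r^*=(N/d)^{(1+o(1))d}$;
\item[(iii)] for fixed $d\ge2$, we have $r^*=N^{d-o(1)}$ if and only if $\kappa=N^{o(1)}$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Theorems~\ref{thm:exact} and \ref{thm:lower}, with $|\J|\le2(eN/d)^d$, give \eqref{eq:summary}. This implies (i), (ii) and the ``if'' part of (iii). If $\kappa\ge N^\eta$ along a subsequence, with $0<\eta\le1/2$, then Theorem~\ref{thm:approx} gives $r^*=O(N^{d-(2d-2)\eta})$ along it.
\end{IEEEproof}

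\section{An Extension to Binary Classification}
For labels $\by\in\{\pm1\}^N$, the classification problem of \cite{kh} asks for the least norm of a network with margin at least one at every input. Its value is
\begin{equation}\label{eq:class}
\inf\{\gamma(\hat\by):\ y_i\hat y_i\ge1\text{ for all }i\}.
\end{equation}

\begin{corollary}
Problem \eqref{eq:class} is equivalent to a second-order cone program of size at most $(6d+8)|\J|+N$, with $O(d^2|\J|)$ nonzero coefficients. For $1\le\kappa\le\sqrt N$, it is approximated within a factor $\kappa$ by one of size $O_d(N^d/\kappa^{2d-2})$.
\end{corollary}
\begin{IEEEproof}
In Theorem~\ref{thm:exact} or \ref{thm:approx}, replace the label vector by a variable $\hat\by$ and add the $N$ margin inequalities. In the second case, $N\le N^d/\kappa^{2d-2}$.
\end{IEEEproof}

Theorem~\ref{thm:lower} uses real labels. We do not claim it for programs that only have to solve \eqref{eq:class}.

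\section{Conclusions and Future Directions}
The number of sign patterns governs the worst-case size of a convex formulation of minimum norm interpolation. Size $O(d|\J|)$ always suffices for an exact formulation. On some inputs, no semidefinite formulation of constant ratio improves on this by more than a factor $(\log N)^{O(d)}$.

Several gaps remain. We do not know whether the logarithmic factor can be removed; it makes the lower bound vacuous when $d$ is very close to $N$. The powers of $\kappa$ in Theorems~\ref{thm:approx} and \ref{thm:lower} do not match. Finally, the lower bound concerns one program that serves all label vectors on worst-case inputs. It does not bound the running time of algorithms that adapt to the labels, and it leaves open the optimal size for random inputs.

\begin{thebibliography}{99}
\bibitem{bengio} Y. Bengio, N. Le Roux, P. Vincent, O. Delalleau, and P. Marcotte, ``Convex neural networks,'' in \emph{Proc. NIPS}, 2005.
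\bibitem{bach} F. Bach, ``Breaking the curse of dimensionality with convex neural networks,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
\bibitem{kh} A. Kumar and J. Haupt, ``Convexifying sparse interpolation with infinitely wide neural networks: An atomic norm approach,'' arXiv:2007.08009, 2020.
\bibitem{crpw} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{pe} M. Pilanci and T. Ergen, ``Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks,'' arXiv:2002.10553, 2020.
\bibitem{msp} A. Mishkin, A. Sahiner, and M. Pilanci, ``Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions,'' arXiv:2202.01331, 2022.
\bibitem{kp} S. Kim and M. Pilanci, ``Convex relaxations of ReLU neural networks approximate global optima in polynomial time,'' arXiv:2402.03625, 2024.
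\bibitem{pby} K. Prakhya, T. Birdal, and A. Yurtsever, ``Convex formulations for training two-layer ReLU neural networks,'' arXiv:2410.22311, 2024.
\bibitem{wp} Y. Wang and M. Pilanci, ``Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes,'' arXiv:2311.10972, 2023.
\bibitem{fghs} V. Froese, M. Grillo, C. Hertrich, and M. Stargalla, ``Parameterized hardness of zonotope containment and neural network verification,'' arXiv:2509.22849, 2025.
\bibitem{yan} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol. 43, 1991.
\bibitem{gpt} J. Gouveia, P. A. Parrilo, and R. R. Thomas, ``Lifts of convex sets and cone factorizations,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
\bibitem{lrs} J. R. Lee, P. Raghavendra, and D. Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' in \emph{Proc. STOC}, 2015.
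\bibitem{kl} P. K. Kothari and A. D. Lin, ``Exponential lower bounds on semidefinite programming relaxations for CSPs,'' arXiv:2612.02300, 2026.
\bibitem{pp} N. Pelleriti and S. Pokutta, ``Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence,'' arXiv:2612.35578, 2026.
\bibitem{cover} T. M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Trans. Electron. Comput.}, vol. EC-14, 1965.
\bibitem{hlw} D. Haussler, N. Littlestone, and M. K. Warmuth, ``Predicting $\{0,1\}$-functions on randomly drawn points,'' \emph{Inf. Comput.}, vol. 115, 1994.
\bibitem{cf} B. Chazelle and J. Friedman, ``A deterministic view of random sampling and its use in geometry,'' \emph{Combinatorica}, vol. 10, 1990.
\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}, 1948.
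\end{thebibliography}
\end{document}
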